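# Singleton semidefinite intervals and the NP-completeness of the mixed-integer generalized trust region subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of the generalized trust region subproblem (GTRS) when some or all variables must be integers. Deciding whether two rational quadratic inequalities have a common mixed-integer solution is NP-complete. The dimension is arbitrary, no convexity or boundedness is assumed, and every solution may have exponentially many digits. The difficulty lies in the hard case, where only one member $A+\mu B$ of the matrix pencil is positive semidefinite. An irrational $\mu$ of this kind generates a totally real field, and the unbounded part of the problem becomes one quadratic equation over that field. We certify the solvability of this equation in polynomial time, uniformly in the degree of the field. We also bound finite optimal values, so that the value of an integer GTRS is found exactly with polynomially many NP queries.

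*Keywords:* Positive semidefinite interval, Matrix pencil, Generalized trust region subproblem, Mixed-integer programming, Quadratic Diophantine equation

*MSC:* 15A22, 11D09, 68Q17, 90C11, 90C20

## 1. Introduction

Let $A,B$ be symmetric $n\times n$ matrices and let $\Lambda=\mathbb Z^p\times\mathbb R^{n-p}$. This paper studies the arithmetic of the set
$$I_\succeq(A,B)=\{\mu\in\mathbb R: A+\mu B\succeq0\}$$
and uses it to settle the complexity of the mixed-integer GTRS
$$\lambda^*=\inf\{f(x): g(x)\le0,\ x\in\Lambda\},\tag{1}$$
where $f(x)=x^TAx+2a^Tx+a_0$ and $g(x)=x^TBx+2b^Tx+b_0$ have rational coefficients. A threshold can be absorbed into $a_0$, so the decision version asks for the solvability of
$$f(x)\le0,\qquad g(x)\le0,\qquad x\in\Lambda.\tag{2}$$

Two earlier results motivate the work. First, Nguyen and Nguyen [12], continuing Moré [11], determine when $I_\succeq(A,B)$ is empty, a singleton or an interval, and treat the case $p=0$ accordingly. Second, Del Pia, Dey and Molinaro [4] show that mixed-integer feasibility with one quadratic inequality is in NP, because a solvable system has a solution of polynomial size. They point out that this size bound fails for two inequalities, since there are Pell equations all of whose solutions have exponential length [10].

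With many quadratic inequalities the problem is undecidable [8]. With an ellipsoidal constraint, (1) has a bounded feasible set and is already NP-hard [3, 1]. The case $f=-g$, $p=n$ of (2) is a single quadratic equation. It is decidable by Siegel [15] and by Grunewald and Segal [7]. Lagarias [9] placed it in NP for $n=2$, and Dietmann [5] gave polynomial search bounds for nonsingular equations with fixed $n\ge3$. These results give no complexity upper bound for a general pair of quadratic inequalities.

We prove that **the solvability of (2) is NP-complete**, with $n$ and $p$ part of the input (Theorem 3). We also prove that a finite $\lambda^*$ is at most exponential in a polynomial of the input size (Theorem 4). The proof is organized by the set
$$I=\big(I_\succeq(A,B)\cap[0,\infty)\big)\cup\{\infty\text{, if }B\succeq0\}.$$
Once the common kernel of $A$ and $B$ has been dealt with, there are four possibilities.

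1. If $I$ is empty, (2) is solvable.
2. If $I$ has more than one point, all solutions are exponentially bounded.
3. If $I$ is one rational point or $\{\infty\}$, the only arithmetic question that remains is a quadratic equation over $\mathbb Z$.
4. If $I=\{\mu\}$ with $\mu$ irrational, the remaining question is a quadratic equation over $\mathbb Q(\mu)$, a field whose degree is not bounded in advance.

Thus the singleton case, which for real variables leaves just one multiplier to examine, contains the number theory of the problem.

## 2. Arithmetic of a singleton interval $I_\succeq(A,B)$

We call a rational object *short* if its binary length is polynomial in the input size. We call a number or vector *moderate* if its absolute value is at most $2^{\mathrm{poly}}$, where poly is a polynomial in the input size. All these polynomials are absolute and effective.

A number field $K=\mathbb Q(\theta)$ of degree $d$ is given by the short minimal polynomial of an algebraic integer $\theta$. Its elements are written in the power basis. We put $\mathcal O=\mathbb Z[\theta]$ and write $\mathcal O_K$ for the ring of integers. Linear algebra over $K$ and sign tests under a real embedding take polynomial time. A nonzero short element and its inverse have moderate conjugates. Conversely, by Cramer's rule, an element with a short denominator and moderate conjugates is short.

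Let $K$ be totally real, with embeddings $\sigma_1,\dots,\sigma_d$. A nondegenerate quadratic form $q$ on $K^k$ is *admissible* if it is indefinite under $\sigma_1$ and definite under $\sigma_2,\dots,\sigma_d$. Such forms are familiar from the construction of cocompact arithmetic groups. An admissible form can be isotropic, that is, have a nonzero zero in $K^k$, only when $K=\mathbb Q$.

The sign pattern behind the next result is that of [12, Theorem 1]. Here it is combined with Galois conjugation.

**Theorem 1.** *Let $\ker A\cap\ker B=0$, $H=A+\mu B\succeq0$, $V=\ker H$ and $k=\dim V$. Suppose that either*

*(a) $\mu$ is irrational and $I_\succeq(A,B)=\{\mu\}$, or*

*(b) $\mu$ is a short rational and $B$ is nondegenerate and indefinite on $V$.*

*Then $K=\mathbb Q(\mu)$ is totally real. In polynomial time one can find rational subspaces with $\mathbb R^n=W\oplus W'$, orthogonal for both $A$ and $B$, an identification $W\cap\mathbb Q^n=K^k$, and an admissible form $q$ such that*
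$$w^TBw=\operatorname{Tr}q(w),\qquad w^TAw=-\operatorname{Tr}(\mu q(w))\qquad(w\in K^k).\tag{3}$$
*Moreover $W=V_1\oplus\dots\oplus V_d$ with $V_1=V$, and $B$ takes the value $\sigma_iq(w)$ on the $V_i$-component of $w$.*

*Proof.* In both cases $H$ is singular. The matrix $A+tB$ is positive semidefinite exactly when the coefficients of $\det(s\,\mathrm{Id}+A+tB)$, as a polynomial in $s$, are nonnegative. Hence $I_\succeq(A,B)$ and the minimal polynomials of its endpoints are computable in polynomial time.

Let $\mu_1=\mu,\mu_2,\dots,\mu_d$ be the conjugates of $\mu$. Let $v\ne0$ be a complex vector with $(A+\mu_iB)v=0$, where $i\ge2$. Then $Bv\ne0$, since the common kernel is zero. Therefore $Hv=(\mu-\mu_i)Bv\neq0$, and
$$0<v^*Hv=(\mu-\mu_i)\,v^*Bv.$$
So $\mu_i$ is real and $B$ is definite on $V_i=\ker(A+\mu_iB)$.

Take a short basis $v_1,\dots,v_k\in K^n$ of $V$, and let $q$ be the form $B$ in this basis. In case (a), $\det q\ne0$ because its conjugates are nonzero. Also $q$ is indefinite, since otherwise $H+\varepsilon B\succ0$ for some small $\varepsilon\ne0$. Thus $q$ is admissible in both cases.

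The spaces $V_i$ are pairwise $B$-orthogonal, so their sum $W$ is direct and $B$-nondegenerate. The map $w\mapsto\sum_i\sigma_i\big(\sum_jw_jv_j\big)$ embeds $K^k$ in $W\cap\mathbb Q^n$. As $\dim W=kd$, the space $W$ is rational and the map is onto. Let $W'$ be the $B$-orthogonal complement of $W$. The remaining claims follow from $Av=-\mu_iBv$ on $V_i$. ∎

For example, take
$$x^TAx=x_1^2+2x_2^2-4x_3x_4,\qquad x^TBx=x_3^2+2x_4^2-2x_1x_2.$$
Then $I_\succeq(A,B)=\{\sqrt2\}$, and $q$ may be taken proportional to $w_1^2-\sqrt2\,w_2^2$.

We need three facts about quadratic forms. The first produces large points on a level set. By a lattice in $K^k$ we mean a $\mathbb Z$-lattice of full rank.

**Lemma 1.** *Let $q$ be admissible and not an isotropic binary form. Let $\mathcal L\subset K^k$ be a lattice and $\ell:K^k\to\mathbb Q$ a nonzero $\mathbb Q$-linear form. There is a nonzero $\mathbb Q$-linear map $\xi:K^k\to\mathbb R$ with the following property. For each $w\in K^k$ there are $\epsilon>1$ and points $w_j\in w+\mathcal L$ such that*
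$$q(w_j)=q(w),\qquad \ell(w_j)=\xi(w)\epsilon^j+O(1)\quad(j\to\infty).$$

*Proof.* Choose $e_1$ with $q(e_1)\ne0$ and $\ell(e_1)\ne0$. Choose $e_2\perp e_1$ such that $\delta=-q(e_2)/q(e_1)$ is positive under $\sigma_1$.

We may assume that $\delta$ is not a square in $K$. This is automatic if $d>1$ or $k=2$. Otherwise, if $\delta$ is a rational square, take $e_3\perp e_1,e_2$ with $q(e_3)\neq0$ and replace $e_2$ by $je_2+e_3$. The new value is $\delta j^2+\delta'$ with $\delta'\ne0$, which is a positive nonsquare for large $j$.

The plane spanned by $e_1,e_2$ is now the field $L=K(\sqrt\delta)$ with the form $q(e_1)N_{L/K}$. This field has two real and $d-1$ complex places, so its unit rank exceeds that of $K$ by one. Hence it has a unit $\eta$ of infinite order with $N_{L/K}\eta=1$. This unit has modulus $1$ at the complex places. By Kronecker's theorem it does not have modulus $1$ at the real places.

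Fix a real embedding $\rho$ of $L$, and write $\ell=\operatorname{Tr}_{L/\mathbb Q}(\beta\,\cdot)$ on $L$, with $\beta\ne0$. Let $w_L$ be the orthogonal projection of $w$ to $L$, and put $\xi(w)=\rho(\beta w_L)$. Choose an integer $M>0$ with $M\mathcal O_Lw_L\subset\mathcal L$. After replacing $\eta$ by a power, we have $\eta\equiv1\pmod M$ and $\epsilon=\rho(\eta)>1$. Then $w_j=w+(\eta^j-1)w_L$ has the stated properties. ∎

The second fact is Cassels' bound [2, Ch. 6], extended to number fields by Raghavan [14]. We repeat the classical argument to show that it is uniform in $k$ and $d$.

**Lemma 2** ([2, 14]). *Let $K$ be totally real and let $q=\sum\alpha_iw_i^2$ with short nonzero $\alpha_i\in\mathcal O$. Let $c\in\mathcal O$ be short. If $q(w)=c$ has a nonzero solution in $K^k$, it has a short one.*

*Proof.* Let first $c=0$. Put $\|w\|=\max_{\sigma,i}|\sigma w_i|$, $\Gamma=\max_\sigma\sum_i|\sigma\alpha_i|$ and $\varepsilon=1/(3\Gamma)$. Take a nonzero zero $u\in\mathcal O^k$ with $\|u\|$ least. For each embedding $\sigma$, the symmetric convex set
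$$\{t\,\sigma u+z:\ \|t\,\sigma u\|_\infty\le\|u\|/2,\ \|z\|_\infty\le\varepsilon\}$$
has volume at least $\|u\|(2\varepsilon)^{k-1}$. If $\|u\|$ exceeds a moderate bound, Minkowski's theorem gives a nonzero $v\in\mathcal O^k$ whose conjugates lie in these sets. Then $\|v\|<\|u\|$, so $q(v)\ne0$.

Let $\langle\cdot,\cdot\rangle$ be the bilinear form of $q$. The vector $u'=q(v)u-2\langle u,v\rangle v$ is a nonzero multiple of a reflection of $u$, so it is a nonzero zero of $q$. Its formula is unchanged when a multiple of $u$ is added to $v$. Under each embedding we may therefore replace $v$ by $z$. This gives $\|u'\|\le3\Gamma\varepsilon^2\|u\|<\|u\|$, a contradiction.

For $c\ne0$, apply this to $q(w)-ct^2$. If the short zero $(u,t)$ has $t\neq0$, take $u/t$. Otherwise take a coordinate vector $v$ with $\langle u,v\rangle\ne0$ and solve $q(v+su)=c$, which is linear in $s$. ∎

The third fact contains the strong approximation theorem of Eichler and Kneser. Write $O'$ for the group of isometries with determinant $1$ and trivial spinor norm.

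**Lemma 3** ([13, 91:6 and 104:4]).

*(i) For a nondegenerate form in at least three variables over a $\mathfrak p$-adic field, every square class is the spinor norm of an isometry of determinant $1$.*

*(ii) Let $q$ be nondegenerate on $K^k$, with $k\ge3$, and indefinite at a real place. Let $\phi_{\mathfrak p}\in O'(K_{\mathfrak p})$ be given for finitely many primes $\mathfrak p$. Then some $\phi\in O'(K)$ is arbitrarily close to each $\phi_{\mathfrak p}$ and has integral entries at all other primes.*

We now prove the main result of this section. Case 3 uses repeated squaring, in the manner of Lagarias' certificates [9] and Thiel's compact representations [16].

**Theorem 2.** *Given a totally real field $K$, an admissible form $q$ on $K^k$, an element $c\in K$ and a coset $X\subset K^k$ of a lattice, the question whether $q(w)=c$ for some $w\in X$ is in NP.*

*Proof.* After a short change of variables and scaling, $q=\sum\alpha_iw_i^2$ with $\alpha_i,c\in\mathcal O$, and $X\subset\mathcal O^k$. The discriminant of $\theta$ multiplies $\mathcal O_K$ into $\mathcal O$. So we can compute an integer $M>0$ with
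$$X+M\mathcal O_K^k=X.$$
We may replace $M$ by any short multiple, and we recompute it after a change of variables. Note that $k\ge2$. When we show that a certificate exists, $w^*$ denotes a solution.

**Case 1.** *$c\ne0$ and $k\ge4$.*

The certificate starts with a short $u\in K^k$ such that $q(u)=c$, which exists by Lemma 2. Enlarge $M$ so that $4\mid M$ and $Mu\in\mathcal O^k$. The second part is a short $\tilde w\in X$ with $q(\tilde w)\in c(1+M^2\mathcal O)$. It is obtained by reducing $w^*$ modulo $M^2N_{K/\mathbb Q}(c)$.

Suppose such $u$ and $\tilde w$ are given. For each $\mathfrak p\mid M$, Hensel's lemma gives a square root $\rho_{\mathfrak p}\equiv1\pmod M$ of $c/q(\tilde w)$. By Witt's theorem, an isometry $\phi_{\mathfrak p}$ maps $u$ to $\rho_{\mathfrak p}\tilde w$. Since $\dim u^\perp\ge3$, Lemma 3(i) lets us compose it with an isometry of $u^\perp$ so that $\phi_{\mathfrak p}\in O'(K_{\mathfrak p})$. Lemma 3(ii) then gives $\phi$ with $\phi u\in\tilde w+M\mathcal O_K^k$. So $\phi u$ is a solution in $X$.

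**Case 2.** *$c\neq0$ and $k=3$.*

Multiply the equation by $\alpha_1\alpha_2\alpha_3$ and use the variables $(\alpha_1w_1,\alp_2w_2,w_3)$. Then $q$ becomes the reduced norm $\nu$ on the pure quaternions of the algebra with $\mathbf i^2=-\alpha_2\alpha_3$ and $\mathbf j^2=-\alpha_1\alpha_3$. On the whole algebra, $\nu$ is an admissible quaternary form. Let $\mathcal R$ be the $\mathcal O$-span of $1,\mathbf i,\mathbf j,\mathbf{ij}$, so that $X\subset\mathcal R$. By Lemma 2 there is a short pure quaternion $u$ with $\nu(u)=c$. We claim that
$$w^*=xux^{-1}\quad\text{for some }x\in\mathcal R\text{ with }\nu(x)\text{ short and nonzero}.\tag{4}$$

Since $(w^*)^2=u^2=-c$, the map $\iota(x)=w^*xu^{-1}$ is a $K$-linear involution preserving $\nu$. It is not $-1$, because $u$ is not central. Let $\mathcal T_\pm$ be the intersections of its $\pm1$-eigenspaces with $\mathcal R$. Then $\mathcal T_+\ne0$.

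As $w^*\in\mathcal R$, a short integer $D$ satisfies $D\iota(\mathcal R)\subset\mathcal R$, however large $w^*$ may be. Hence
$$2D\mathcal R\subset\mathcal T_+\oplus\mathcal T_-\subset\mathcal R.$$
The sum is orthogonal for the nondegenerate integral form $[x,y]=\operatorname{Tr}_{K/\mathbb Q}(x\bar y+y\bar x)$. The Gram determinant of $\mathcal T_+$ is therefore nonzero and moderate.

Under each embedding, diagonalize $\nu$ on the $+1$-eigenspace as $\sum\pm t_i^2$. In these coordinates $\mathcal T_+$ has moderate covolume. Minkowski's theorem gives a nonzero $x\in\mathcal T_+$ with moderate coordinates, so $\nu(x)\in\mathcal O$ is short.

If $\nu(x)=0$, then $K=\mathbb Q$, and we take $x$ primitive in $\mathcal T_+$. Some $x'\in\mathcal T_+$ has $m=[x,x']>0$ dividing the Gram determinant. Then $\nu(x'+jx)=\nu(x')+jm$ lies in $[1,m]$ for some integer $j$. This proves (4).

Put $\gamma=\nu(x)$. The map $F(y)=yu\bar y/\gamma$ is quadratic with short rational coefficients. So a short $M'$, computable from $u$, $\gamma$ and $M$, has the property that the condition $F(y)\in X$ depends only on $y\in\mathcal R$ modulo $M'$.

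The certificate consists of $u$, $\gamma$, a residue $\tilde x$ with $F(\tilde x)\in X$, and a Case 1 certificate for
$$\nu(y)=\gamma,\qquad y\in\tilde x+M'\mathcal R.$$
Every such $y$ gives the solution $F(y)=yuy^{-1}$.

**Case 3.** *$c\neq0$ and $k=2$.*

After multiplication by $\alpha_1$ and a change of variables, the equation is $w_1^2-\delta w_2^2=c$ with $\delta\in\mathcal O$. If $\delta$ is a square, then $K=\mathbb Q$ and $w_1\pm\sqrt\delta\,w_2$ divide $c$. All solutions are then short.

Otherwise write the equation as $w\bar w=c$ in the order $\mathcal R=\mathcal O[\sqrt\delta]$ of $L=K(\sqrt\delta)$. Let $\sigma$ run over the complex embeddings of $L$. Choose a solution $w\in X$ with $\|w\|=\max_\sigma|\sigma w|$ least.

The product $\prod_\sigma|\sigma w|=|N_{K/\mathbb Q}(c)|$ is moderate and at least $1$. For $0\le t\le1$, Minkowski's theorem gives a nonzero $\omega_t\in\mathcal R$ with $|\sigma\omega_t|\le C_0|\sigma w|^t$, where $C_0$ is moderate. Since $\prod_\sigma|\sigma\omega_t|\ge1$, there is a moderate $C\geq1$, independent of $t$, such that
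$$C^{-1}|\sigma w|^t\le|\sigma\omega_t|\le C|\sigma w|^t.\tag{5}$$
We take $\omega_1=w$. By (5), $c_t=\omega_t\bar\omega_t\in\mathcal O$ is short. The integer $n_t=|N_{K/\mathbb Q}(c_t)|$ is also short, and $n_t/\omega_t\in\mathcal R$.

The pair $(c_t,\ \omega_t\bmod Mn_t\mathcal R)$ takes at most $P$ values, with $P$ moderate. So two numbers $t<t'$ among $0,1/P,\dots,1$ give the same pair. Then $\eta=\omega_t/\omega_{t'}$ lies in $1+M\mathcal R$, and $\eta\bar\eta=1$. Thus $\eta w$ is a solution in $X$, and (5) gives $\|\eta w\|\le C^2\|w\|^{1-1/P}$. By minimality,
$$\|w\|\le C^{2P}.$$

Let $T=\lceil\log_2P\rceil$ and $u_j=\omega_{2^{j-T}}$ for $0\le j\le T$. Then $u_0$ is short and $u_T=w$. Each $\beta_j=u_j/u_{j-1}^2$ has a short denominator and conjugates bounded by $C^3$, so it is short. The certificate lists $u_0\in\mathcal R$, the $\beta_j$, and the norms $\gamma_j=u_j\bar u_j$.

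The verifier regards $u_j=\beta_ju_{j-1}^2$ as a definition. It checks that
$$\gamma_0=u_0\bar u_0,\qquad \gamma_j=\beta_j\bar\beta_j\gamma_{j-1}^2,\qquad \gamma_T=c.$$
Let $D_j$ be a denominator of $\beta_j$, and put $M_j=MD_{j+1}\cdots D_T$. From $u_{j-1}\bmod M_{j-1}$ the verifier computes $D_ju_j\bmod D_jM_j$. It checks divisibility by $D_j$ and obtains $u_j\bmod M_j$. At the end it knows that $u_T\in\mathcal R$, and it tests $u_T\in X$ from the residue modulo $M$. All these numbers are short.

**Case 4.** *$c=0$.*

We may assume $0\notin X$, so a solution can exist only if $K=\mathbb Q$. If $k=2$, the zeros of an isotropic $q$ form two short rational lines, and the problem is linear.

Let $k\ge3$, and let $2\alpha_1\cdots\alpha_k$ divide $M$. Write $w^*=mu$ with $u$ primitive. The certificate consists of a short nonzero zero of $q$ and the residues $\tilde m,\tilde u$ of $m,u$ modulo $M^3$. The verifier checks that
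$$\tilde m\tilde u\in X,\qquad \gcd(\tilde u_1,\dots,\tilde u_k,M)=1,\qquad q(\tilde u)\equiv0\pmod{M^3}.$$

At each prime dividing $M$, some partial derivative of $q$ at $\tilde u$ has valuation at most that of $M$. Hensel's lemma gives a local zero congruent to $\tilde u$ modulo $M$. The zeros of a nondegenerate isotropic form in at least three variables satisfy weak approximation [2, Ch. 6]. So one rational zero satisfies all these congruences. Multiply it by an integer congruent to $1$ modulo $M$ that clears its denominators, and then by $\tilde m$. The result is a zero in $X$. ∎

## 3. Application for the mixed-integer GTRS

We start from three known results.

**Lemma 4** ([6]). *The real solvability of a fixed number of quadratic equations and inequalities, strict or not, with rational coefficients is decidable in polynomial time.*

**Lemma 5** ([4]). *If one rational quadratic inequality has a solution in $\Lambda$, it has a short one.*

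**Lemma 6** ([17]). *If $I=\emptyset$, there is $r$ with $r^TAr<0$ and $r^TBr<0$.*

In Lemma 6 we may take $r$ integral. So $I=\emptyset$ implies $\lambda^*=-\infty$.

We call (2) *certifiable* on a class of instances if a nondeterministic polynomial-time algorithm accepts exactly the solvable instances of that class. Our algorithms guess short data and restrict the system. They accept only after verifying a condition that implies solvability. The number of successive restrictions is bounded by an absolute constant, so all data stay short. A moderate solution always gives a certificate: guess its integer coordinates and apply Lemma 4.

Let $E=\{0\}\times\mathbb R^{n-p}$. By the Hermite normal form, any short rational subspace can be made a coordinate subspace by a short change of coordinates preserving $\Lambda$. In the same way, restricting (2) to a short rational affine subspace gives a system of the same kind.

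We use the following reduction twice.

**(R)** Let $h$ be a short rational quadratic function that is bounded below and satisfies $h\le0$ at all solutions. Choose coordinates $(y,z)$ in which $h$ is a strictly convex function of $y$ alone. At a solution $y$ is moderate, so we guess its integer coordinates. If the minimum of $h$ is then positive, we reject. If it is zero, we fix $y$ at the minimizer. Afterwards either no variable $y$ remains, or all remaining coordinates of $y$ are real and $\min h<0$.

We first treat the common kernel.

**Lemma 7.** *If $f$ or $g$ is nonconstant along $\ker A\cap\ker B$, then (2) is certifiable.*

*Proof.* In suitable coordinates, $f=f_0(x)+\alpha t$ and $g=g_0(x)+\beta t$ with $(\alpha,\beta)\neq(0,0)$. If $\alpha\beta>0$, the system is solvable. If $\alpha\beta=0$, it is equivalent to the inequality that does not contain $t$, and Lemma 5 applies.

Otherwise we scale $f$ and $g$, and change the sign of $t$ if needed, so that $-\alpha=\beta=1$. With $h=f_0+g_0$, the system reads
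$$h(x)\le g_0(x)+t\le0.$$
For real $t$ this is the single inequality $h\le0$. Let $t$ be an integer variable. If $h$ is unbounded below, it is so along a rational direction, and the system is solvable. Otherwise apply (R), and split $z$ into its integer part $z'$ and its real part $z''$.

For fixed $z'$, the set of $(y,z'')$ with $h\le0$ is connected. If $g_0$ varies by more than $1$ on it, then $g_0$ takes an integer value there, which gives a solution. Such a $z'$ exists if $g_0$ involves $z''$ or contains a product $y_iz'_j$. Here we use that $\{y:h\le0\}$ has interior when $y$ is present.

In the remaining case $g_0=g_1(y)+G(z')$. Reducing $z'$ modulo a common denominator of the coefficients of $G$ changes $G$ by an integer, which $t$ absorbs. Hence a solvable system has a moderate solution. ∎

When Lemma 7 does not apply, we delete the variables of the common kernel, since they do not occur in (2). In Lemmas 8–10 we assume that $\ker A\cap\ker B=0$ and that $H=A+\mu B\succeq0$ for some $\mu>0$. We put $V=\ker H$ and $h=f+\mu g$. Then (2) becomes
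$$h(x)\le\mu g(x)\le0,\qquad x\in\Lambda.\tag{6}$$
In particular, every point of $\Lambda$ with $g=0$ and $h\le0$ is a solution.

**Lemma 8.** *Suppose that Theorem 1 applies and that $q$ is not an isotropic binary form. Then (2) is certifiable. If $h$ is unbounded below, then $\lambda^*=-\infty$.*

*Proof.* Write $x=w+x'$ with $w\in W$ and $x'\in W'$, and let $\mathcal L=W\cap\mathbb Z^n$. A short rational translation removes the terms of $g$ that are linear in $w$. The domain becomes $x_0+\Lambda$, and
$$f=w^TAw+\ell(w)+f'(x'),\qquad g=w^TBw+g'(x'),$$
where $\ell$ is a rational linear form.

Suppose $\ell\ne0$. Take $\xi$ from Lemma 1 and extend it linearly to $W$. The cone $\{w:w^TBw<0\}$ is open, nonempty and symmetric, so it contains some $u\in\mathcal L$ with $\xi(u)<0$. For large $j$, the point $x_0+ju$ has $g<0$ and $\xi(w)<0$. Starting from this point, Lemma 1 and (3) give points of the domain with the same value of $g$ and with $f\to-\infty$. So $\lambda^*=-\infty$.

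Now let $\ell=0$. Then $h=w^THw+h'(x')$ with $h'$ strictly convex, so $h$ is bounded below. Every solution $x^*$ lies within a moderate distance of $V\subset W$. Hence it lies in
$$\Omega=\tilde x+\mathcal L+E$$
for some short $\tilde x\in x_0+\mathbb Z^n$. We guess $\tilde x=\tilde w+\tilde x'$ and look for solutions in $\Omega$.

Let $E'$ be the projection of $E$ to $W'$. The minimum $m$ of $h'$ on $\tilde x'+E'$ and its unique minimizer $\hat x'$ are found by linear algebra over $K$. If $m>0$, we reject. Three cases remain.

**Case 1.** *$E\subset W'$.*

Here $w\in\tilde w+\mathcal L$ and $x'\in\tilde x'+E$ vary independently. The element $c=q(w^*)$ has a short denominator. Its conjugates $\sigma_ic$ for $i\ge2$ are moderate, because $x^*$ is near $V$. Its trace is moderate by (3) and (6). Therefore $c$ is short.

We guess $c$ and use Theorem 2 to certify that $q(w)=c$ is solvable in $\tilde w+\mathcal L$. By (3), it remains to test
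$$f'(x')\le\operatorname{Tr}(\mu c),\qquad g'(x')\le-\operatorname{Tr}c,\qquad x'\in\tilde x'+E.$$
Lemma 4 does this.

**Case 2.** *$E\not\subset W'$ and $m<0$.*

We show that the system is solvable. Fix a rational $e\in E\setminus W'$. Take $\xi$ from Lemma 1 for the nonzero linear form $w\mapsto e^TBw$.

The lattice $\mathcal L$ contains bases of $W$ on whose vectors the form $H$ is arbitrarily small. For $d=1$ this is clear. For $d>1$, choose $M$ with $M\mathcal O^k\subset\mathcal L$. Multiply a basis of $M\mathcal O^k$ by a nonzero element of $\mathcal O$ that is small under $\sigma_2,\dots,\sigma_d$. Minkowski's theorem supplies such elements.

Take a rational point of $\tilde x+E$ with $h'(x')<0$, and reduce its $W$-component modulo such a basis. After adding one basis vector if necessary, we have a rational point $w+x'\in\Omega$ with $h<0$ and $\xi(w)\ne0$.

Lemma 1 now gives points $x_j=w_j+x'\in\Omega$ on which $g$ and $h$ are constant, while $|\partial_eg(x_j)|\to\infty$. Hence $g(x_j+t_je)=0$ for some $t_j\to0$. The derivatives $\partial_eh(x_j)$ are bounded, because $H\succeq0$ and $w_j^THw_j$ is constant. So $h(x_j+t_je)<0$ for large $j$, and this point is a solution.

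**Case 3.** *$E\not\subset W'$ and $m=0$.*

Now $h\ge0$ on $\Omega$. The solutions in $\Omega$ are the zeros of $g$ on $Z=\Omega\cap(\hat x'+V)$.

Parametrize $\Omega$ by independent integer and real variables. Membership in $Z$ is a linear system over $K$. Eliminate the real variables from this system. The equations that remain involve only integer variables, and they split into rational equations in the power basis. So in polynomial time we either find that $Z$ is empty or write
$$Z=\phi(\mathbb Z^s\times\mathbb R^{s'}),$$
where $\phi$ is an injective affine map over $K$ whose linear part maps into $V$.

Put $G=g\circ\phi$. Its quadratic part is the restriction of $q$ to a subspace of $K^k$, and it is nondegenerate. For $d>1$ this holds because a conjugate is definite. For $d=1$ it holds because $Z+\mathcal L=Z$, so the subspace is all of $K^k$.

If the quadratic part is definite, or there are no variables, the zeros of $G$ are moderate. Suppose it is indefinite.

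- If $s'>0$, then $G$ has a zero. Let $t$ be a real variable. If $t^2$ occurs in $G$, start at an integer point where $G$ has the sign opposite to that coefficient, and vary $t$. Otherwise $\partial_tG$ is nonconstant by nondegeneracy. Start at an integer point where it is nonzero, and solve for $t$.
- If $s'=0$ and $d=1$, complete the square and apply Theorem 2.
- If $s'=0$ and $d>1$, every integer zero of $G$ is also a zero of $\sigma_2G$. This polynomial has a definite quadratic part, so the zero is moderate. ∎

For the remaining rational cases we scale $g$ so that $\mu=1$. For $r\in V$ put
$$\tau(r)=-\partial_rh,\qquad \lambda_r(x)=\partial_rg(x)=2r^T(Bx+b).$$
Then $\tau$ is a rational linear form on $V$, and it vanishes exactly when $h$ is bounded below. For $r\ne0$ the function $\lambda_r$ is nonconstant, because $Br=0$ would imply $Ar=0$. Let $V_0$ be the radical of $B$ on $V$. For $r\in V_0$, the function $\lambda_r$ is constant along $V$.

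**Lemma 9.** *Suppose $V_0\ne0$ and $\dim V\ge2$.*

*(i) If $h$ is unbounded below, then $\lambda^*=-\infty$.*

*(ii) If $h$ is bounded below, $\min h<0$ and $V+E=\mathbb R^n$, then (2) is solvable.*

*Proof.* Given integer vectors $r\in V_0$ and $s\in V$, and $x_0\in\Lambda$ with $\lambda_r(x_0)\ne0$, we can choose integers $i_j$ such that
$$x_j=x_0+js+i_jr\quad\text{satisfies}\quad-|\lambda_r(x_0)|\le g(x_j)\le0.\tag{7}$$
Here $i_j=-j^2\,s^TBs/\lambda_r(x_0)+O(j)$.

(i) If some nonzero $r\in V_0$ has $\tau(r)=0$, use it together with any $s$ such that $\tau(s)>0$. Otherwise $V_0$ is a line spanned by some $r$ with $\tau(r)>0$, and $B$ is nondegenerate on $\ker\tau\neq0$. Choose $s\in\ker\tau$ with $s^TBs\neq0$, and $x_0$ with $\lambda_r(x_0)\,s^TBs<0$. In both cases
$$h(x_j)=h(x_0)-j\tau(s)-i_j\tau(r)\to-\infty.$$
By (7), $f(x_j)\to-\infty$.

(ii) Take a rational $x_0\in\Lambda$ with $h(x_0)<0$. If some nonzero integer $r\in V_0$ has $\lambda_r(x_0)=0$, put $x_j=x_0+jr$. Otherwise $V_0$ is a line, and we use (7) with $s^TBs\ne0$.

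The vector $Br$ is nonzero and orthogonal to $V$, so $e^TBr\ne0$ for some $e\in E$. In both cases $g(x_j)$ is bounded and $|\partial_eg(x_j)|\to\infty$. Hence $g(x_j+t_je)=0$ for some $t_j\to0$. For large $j$ we also have $h(x_j+t_je)=h(x_0+t_je)<0$. ∎

**Lemma 10.** *Suppose that $V$ is a line on which $B$ vanishes, or a plane on which $B$ is nondegenerate and isotropic over $\mathbb Q$. Then (2) is certifiable.*

*Proof.* The space $V$ is spanned by one short integer isotropic vector $r$, or by two such vectors $r,r'$. We first show that at any solution $x^*$ one of the corresponding values $\lambda_r,\lambda_{r'}$ is moderate.

Choose coordinates $(y,z)$ with $V=\{y=0\}$, and put $R=1+|z^*|$. Let $C$ denote a moderate constant that may change from line to line. By (6), $|y^*|^2\le CR$ and $|g(x^*)|\le CR$.

For a line, $g=\kappa z\lambda_r(y)+g_1(y)$ with a short $\kappa\neq0$. So $|z^*\lambda_r|\le CR$ at $x^*$. Together with $|\lambda_r|\le C\sqrt R$, this proves the claim.

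For a plane, $(y,\lambda_r,\lambda_{r'})$ are affine coordinates, and
$$g=\frac{\lambda_r\lambda_{r'}}{2r^TBr'}+g_1(y).$$
At $x^*$ we get $R\le C(1+|\lambda_r|+|\lambda_{r'}|)$ and $|\lambda_r\lambda_{r'}|\le CR$. The claim follows again. We guess the vector with moderate value and call it $r$.

**Case 1.** *$\tau(r)\ne0$, say $\tau(r)>0$.*

Along $r$ the functions $f$ and $g$ are affine, with slopes $-\tau(r)-\lambda_r$ and $\lambda_r$. If $\lambda_r$ is nonconstant along $E$, it takes the value $-\tau(r)/2$ on $\Lambda$. Both slopes are negative at that point, so $\lambda^*=-\infty$.

Otherwise $\lambda_r$ involves only integer variables, so $\lambda_r(x^*)$ is short. We guess this value and restrict to the corresponding hyperplane. There $r$ lies in the common kernel and the two slopes are not both zero. Lemma 7 applies.

**Case 2.** *$\tau(r)=0$.*

Take coordinates $(u,t)$ with the $t$-axis along $r$. Then $h=h(u)$ and $g=t\lambda(u)+g_1(u)$, with $\lambda$ affine. The vector $u$ is an affine function of $(y,\lambda_r)$, and $h$ is a strictly convex function of $y$ plus a multiple of $\lambda_r$. So $u^*$ is moderate. We guess its integer coordinates and may assume that $u$ is real.

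If $\lambda(u^*)=0$, then $(u^*,0)$ is a moderate solution.

Suppose next that the convex set $\{h\le0\}$ contains points $u_0,u_1$ with $\lambda(u_0)=0\ne\lambda(u_1)$. Lemma 4 can test this. Choose an integer $t$ with $g(u_0,t)\,g(u_1,t)\le0$. Then $g(\cdot,t)$ vanishes somewhere between $u_0$ and $u_1$, which gives a solution.

In the remaining case $\lambda$ has no zero on $\{h\le0\}$. Either $\lambda$ is a nonzero constant, or the minimum of $h$ on $\{\lambda=0\}$ is a positive short rational. Since $u^*$ is moderate and $h(u^*)\le0$, the number $1/\lambda(u^*)$ is moderate. By (6), so is $t^*$. ∎

We can now prove the main result.

**Theorem 3.** *Deciding the solvability of (2) is NP-complete.*

*Proof.* For hardness, the integer inequality
$$\sum_i x_i(x_i-1)+\Big(\sum_i s_ix_i-s_0\Big)^2\le0$$
expresses the subset sum problem.

For membership, compute $I$ as in the proof of Theorem 1. If $I=\emptyset$, accept by Lemma 6. If $I$ is one irrational point, apply Lemma 7 or delete the common kernel. In the latter case Theorem 1(a) and Lemma 8 apply.

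Otherwise, after exchanging $f$ and $g$ if necessary, $I$ contains a short rational $\mu\ge0$. If $\mu>0$, scale $g$ so that $\mu=1$. If $\mu=0$, add a real variable $s$ and replace $(f,g)$ by
$$(f-g-s^2,\ g+s^2).$$
The new inequalities imply the old ones, and an old solution extends with $s^2=-g$. In both cases $h=f+g$ is now convex.

If $h$ is bounded below, apply (R). Then apply Lemma 7 or delete the common kernel. It remains to consider the form $B$ on $V$.

- If $V=0$ or $B$ is definite on $V$, then $A+tB\succ0$ on an interval of positive $t$. The set of such $t$ contains a short rational. So $f+tg\le0$ confines all solutions to a moderate ball.
- If $B$ is nondegenerate and indefinite on $V$, Lemma 8 or Lemma 10 applies.
- If $V_0\ne0$ and $\dim V=1$, Lemma 10 applies.
- If $V_0\neq0$ and $\dim V\ge2$, Lemma 9 applies. Indeed, $V\ne\mathbb R^n$ because the common kernel is zero. So when $h$ is bounded below, (R) has arranged that $\min h<0$ and $V+E=\mathbb R^n$.

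These cases are exhaustive. ∎

To pass from (2) to (1), we need a bound on the optimal value.

**Theorem 4.** *If $\lambda^*$ is finite, it is moderate.*

*Proof.* Lemma 5 gives the upper bound. For the lower bound, it is enough to find a short $\mu\ge0$, rational or algebraic, for which $f+\mu g$ is bounded below on $\mathbb R^n$. Its minimum is then moderate and at most $\lambda^*$.

Suppose first that $f=f_0+\alpha t$ and $g=g_0+\beta t$, as in Lemma 7. Finiteness of $\lambda^*$ forces $\beta\ne0$ and $\mu=-\alpha/\beta\ge0$. The function $f+\mu g$ does not involve $t$, and an integer $t$ can always be chosen with $-|\beta|\le g\le0$. So $f+\mu g$ is bounded below on integer points, and hence on $\mathbb R^n$.

We may now assume that the common kernel is zero. By Lemma 6, $I\neq\emptyset$. If $I$ has more than one point, then $A+\mu B\succ0$ at a short interior point, and we are done. Let $I=\{\mu\}$.

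**Case 1.** *$0<\mu<\infty$.*

We may assume that $h=f+\mu g$ is unbounded below. Lemmas 8 and 9(i) leave only the situation of Lemma 10. Let $x^*$ be feasible with $f(x^*)\le0$, and follow that proof. In its first case, $x^*$ lies in a short hyperplane on which the common kernel argument above bounds $f$. In its second case $u^*$ is moderate, and $f(x^*)\ge h(u^*)$.

**Case 2.** *$\mu\in\{0,\infty\}$.*

Let $h$ be the convex one of $f,g$, let $F$ be the other, and let $V$ be the kernel of the Hessian of $h$. The quadratic part of $F$ is not positive definite on $V$, since $I$ is a singleton. So there is a nonzero integer $r\in V$ on which this form is negative, or which lies in its radical on $V$. Choose the sign of $r$ so that $\partial_rh\le0$.

Suppose that $h$ is unbounded below. Start at an integer point, which in the radical case we choose with $\partial_rF<0$. Move along $V$ to make $h$ arbitrarily negative, and then along $r$ to do the same for $F$. This contradicts finiteness, so $h$ is bounded below. If $h=f$, we are done.

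If $h=g$, then $g$ is constant along $V$, and the feasible points lie within a moderate distance of $V$. Finiteness forces $A\succeq0$ on $V$. It also forces $\partial_rf=0$ at all feasible points, for every $r$ in the radical of $A$ on $V$. Since $A$ is positive definite on a complement of this radical in $V$, the function $f$ has a moderate lower bound on the feasible set. ∎

Theorem 4 gives a computable short threshold below which no finite optimal value lies. Theorem 3 and bisection now give the following.

**Corollary 1.** *Unboundedness of (1) is in NP. With polynomially many NP queries one can classify (1) as infeasible, unbounded or finite. In the finite case one can compute $\lambda^*$ exactly if $p=n$, and within $2^{-N}$ for any $p$, with $N$ given in unary. In particular, all these tasks can be done in polynomial space.*

## 4. Conclusion and remarks

We have shown that the decision version of the mixed-integer GTRS is NP-complete, with no regularity assumption. A second quadratic inequality can force all solutions to have exponential length, but a certificate of polynomial length still exists. The certificate proves that a solution exists and need not list it. Linear equations and linear congruences may be added to (2), since they only change the lattice. Additional linear inequalities are not treated here.

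The rationality of the data is essential. If real algebraic coefficients were allowed, then $f=-g=\sum_{i<d}2^{i/d}q_i$ would encode an arbitrary system $q_0=\dots=q_{d-1}=0$ of integer quadratic equations. Such systems are undecidable by Matiyasevich's theorem; see [8]. Equations with algebraic coefficients in integer unknowns do arise from rational instances, in Case 3 of Lemma 8. They remain tractable because of Theorem 1: when the semidefinite interval is an irrational singleton, all the conjugate forms are definite.
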